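# A Sharp Size Threshold for Similarity Testing in Spiking Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the stochastic spiking networks of Lynch, Musco and Parter, every input neuron is excitatory, so no neuron can directly subtract one input pattern from another. We ask whether noise can perform this subtraction, and at what cost in time. We answer the question for their similarity testing problem, in which two $n$-bit patterns are either equal or $\epsilon$-far apart. Their network for it has $O(\sqrt n\log n/\epsilon)$ auxiliary neurons.

We show that *two* auxiliary neurons suffice for every $n$, even for exact equality, but that such small networks must be extremely slow. The running time has a threshold at $\ell^*=\log n-\log\log n$ auxiliary neurons, which we locate up to an additive constant. With $\ell^*+13$ neurons, $O(n\log n)$ rounds are enough. With $2\le\ell\le\ell^*-O(1)$ neurons, the optimal number of rounds is $2^{2^{\Theta(n/\ell)}}$ for every fixed $\epsilon<1$. The lower bound allows arbitrary architectures and real weights.

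If neurons respond only to the sign of their potential, as in the original constructions, then $\ell^*\pm O(1)$ neurons are necessary and sufficient, however much time is allowed. The full sigmoid response therefore gives an unbounded saving in size. We also show that the optimal time is $\Theta(1+\log n/\log\ell)$ once $\ell\ge(\log n)^{1+\delta}$.

## 1 Introduction

Comparing two firing patterns is easy for a neuron that is excited by one and inhibited by the other. Dale's principle, which requires all outgoing synapses of a neuron to have the same sign, gets in the way. If both patterns arrive on excitatory neurons, the obvious solution needs an inhibitory relay for each input. We study how a network can manage with far fewer neurons.

**Spiking Neural Networks.** We use the spiking neural network (SNN) model of [LMP17]. Time is synchronous, and each neuron fires with a probability given by a sigmoid of its potential. The inputs are excitatory and are held fixed during the computation. The resources are the number $\ell$ of auxiliary neurons and the number $t$ of rounds.

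**Past Work: Testing by Sampling.** Lynch, Musco and Parter [LMP17] compare two patterns at random positions, which they read with their neuro-RAM module. This takes $O(\sqrt n\log n/\epsilon)$ auxiliary neurons and $O(\sqrt n)$ rounds. They remark that the sign restriction appears to obstruct exact equality testing in sublinear size. They also note that their neurons act only as threshold gates and fair coins, and ask whether any problem needs more of the sigmoid. We know of no later improvement to their tester and no lower bound for the problem.

**This Paper: Can Noise Subtract?** A neuron with a very negative potential $\alpha$ fires at rate about $e^{\alpha}$. If two such neurons have potentials $\alpha$ and $\beta$, the odds that the first fires before the second are about $e^{\alpha-\beta}$. The order of two rare spikes thus reveals a difference that no synapse computes. We determine how many neurons this effect can save, and how long any network that makes the saving must run.

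### 1.1 Similarity Testing with Few Neurons

**Definition 1 (Similarity Testing).** A network with inputs $x,y\in\{0,1\}^n$ and output neuron $z$ *solves $\epsilon$-similarity testing in $t$ rounds* if $z$ fires in round $t$ with probability at most $1/3$ when $x=y$, and at least $2/3$ when $d_H(x,y)\ge\epsilon n$. Let $T_\epsilon(n,\ell)$ be the least $t$ achieved by an SNN with at most $\ell$ auxiliary neurons. *Exact equality testing* is the case $\epsilon=1/n$.

Our lower bounds assume only this guarantee, which concerns a single round. Our constructions succeed with high probability (w.h.p.), meaning with probability $1-n^{-c}$ for any desired constant $c$. We write $\log$ for $\log_2$ and set
$$\ell^*=\log n-\log\log n .$$

**Relation to Prior Work.** Making weights positive by adding a common offset, which is later cancelled, is a known device [Maa00, PAE08]. So is counting with logarithmically many threshold gates [Kau61]; see [HMP20] for a spiking version. Our fast network in Section 5.2 simply combines the two. Hitron and Parter [HP19] separated stochastic from deterministic spiking networks for a different task, approximate time measurement.

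The chain argument in Section 5.2 descends from work on circuits with few negations [Mar58, SW93] and is related to the theory of monotone queries [AJS23]. That work counts alternations along chains in the Boolean cube. Similarity testing forces only $O(1/\epsilon)$ such alternations, so we build chains in the space of potentials.

The closest analogue of our threshold is in automata theory. Rare events let machines with bounded memory make fine comparisons [HC70, Fre81], and two-way probabilistic automata pay for this with superpolynomial time [GW86, DS90]. From those lower bounds we borrow the plan of discarding negligible probabilities and comparing two nearby Markov chains. Our main task is to produce such chains for a network that sees its whole input at once, through arbitrary real weights.

### 1.2 Our Contributions

#### 1.2.1 A Sharp Size Threshold

**Theorem 2 (Size Threshold).** Fix $\epsilon\in(0,1)$ and let $C_\epsilon=6+\log\frac1{1-\epsilon}$. For all sufficiently large $n$:

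1. If $\ell\ge\ell^*+13$, then $T_\epsilon(n,\ell)=O(n\log n)$.
2. If $2\le\ell\le\ell^*-C_\epsilon$, then $T_\epsilon(n,\ell)=2^{2^{\Theta(n/\ell)}}$.
3. If both $\ell$ and $\ell^*-\ell$ tend to infinity, then $\log\log T_\epsilon(n,\ell)=(1-\epsilon+o(1))\,n/\ell$.

The same holds for exact equality, with $7$ in place of $C_\epsilon$.

For $\epsilon\le1/2$, a difference of twenty neurons thus separates nearly linear time from doubly exponential time.

**The Constructions.** Below the threshold we use a race between rare spikes. Just above it, the difficulty is that the network has only $O(n/\log n)$ states, too few to record even the number of firing inputs. We therefore use almost every neuron twice, first to store one bit of a random guess and then to test a block of the input against that guess.

**The Lower Bound.** For any network below the threshold, we find an equal pair and a far pair on which *every* potential, in *every* state, agrees up to relative error $2^{-\Omega(n/\ell)}$. Such an error matters only for enormous potentials, and these reveal their values only through extremely rare events.

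#### 1.2.2 Applications to Model Separation and Fast Testing

In a *sign network*, a neuron fires with probability $1$, $1/2$ or $0$ when its potential is positive, zero or negative. This is how neurons are used in [LMP17].

**Theorem 3 (Separation).** Fix $\epsilon\in(0,1)$. With no limit on time, the smallest sign network for $\epsilon$-similarity testing has $\ell^*\pm O_\epsilon(1)$ auxiliary neurons. The lower bound also holds for deterministic threshold networks. In contrast, an SNN with two auxiliary neurons tests exact equality w.h.p.

This answers the question of [LMP17] about the sigmoid. We also determine how fast larger networks can be.

**Theorem 4 (Fast Testing).** A deterministic network with $\lfloor\log n\rfloor+4$ auxiliary neurons tests exact equality in $\lfloor\log n\rfloor+4$ rounds. For fixed $\epsilon\in(0,1)$ and $\delta>0$, and all $\ell\ge(\log n)^{1+\delta}$,
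$$T_\epsilon(n,\ell)=\Theta\!\left(1+\frac{\log n}{\log\ell}\right).$$

The first statement improves both the size and the time of the neuro-RAM tester exponentially. Together with our lower bound, it shows that within $2^{\mathrm{poly}(n)}$ rounds, randomness saves at most $\log\log n+O_\epsilon(1)$ neurons for this problem.

## 2 Computational Model and Preliminaries

### 2.1 Network Structure

A network has $2n$ input neurons $x_1,\dots,x_n,y_1,\dots,y_n$, which have no incoming edges. It also has a set $V$ of $N=\ell+1$ other neurons, consisting of the $\ell$ auxiliary neurons and the output $z$. Edges have real weights $w(u,v)$, self-loops are allowed, and each $v\in V$ has a bias $b(v)\ge0$.

Every neuron is *excitatory*, with all outgoing weights nonnegative, or *inhibitory*, with all outgoing weights nonpositive. The inputs and $z$ are excitatory. The model does not bound the weights, and our constructions, like the neuro-RAM, use exponentially large ones.

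### 2.2 Network Dynamics

A *state* is a firing pattern $s\in\{0,1\}^V$. The state in round $0$ is all zeros. The *drive* of $v$ on input $(x,y)$ is
$$\theta_v(x,y)=\sum_{j=1}^n\big(w(x_j,v)\,x_j+w(y_j,v)\,y_j\big),$$
and its potential in state $s$ is
$$\mathrm{pot}_v(s;x,y)=\theta_v(x,y)+\sum_{u\in V}w(u,v)\,s_u-b(v).$$
Given the current state, the neurons fire independently in the next round. Neuron $v$ fires with probability $\sigma(\mathrm{pot}_v)$, where $\sigma(\alpha)=1/(1+e^{-\alpha})$. The temperature parameter of [LMP17] has been absorbed into the weights and biases.

We use the following properties: $1-\sigma(\alpha)=\sigma(-\alpha)$; the function $\ln\sigma$ is $1$-Lipschitz; and $e^\alpha/2\le\sigma(\alpha)\le e^\alpha$ for $\alpha\le0$.

**Observation 5.** Suppose all nonzero potentials of a sign network have absolute value at least $1/2$. Multiplying its weights and biases by $2\ln(Nt/\gamma)$ gives an SNN that can be coupled to agree with it for $t$ rounds with probability at least $1-\gamma$.

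Indeed, in any common state, each firing probability differs by at most $\gamma/(Nt)$.

### 2.3 Additional Notation

We specify networks by writing down their potentials. In these expressions, the name of a neuron stands for its current firing status.

For a block of coordinates $I=\{j_1<\dots<j_k\}$, let
$$L_I=\sum_{i=1}^k2^{i-1}(x_{j_i}-y_{j_i}),\qquad a_I=\sum_{j\in I}(x_j+y_j),$$
and let $a=a_{[n]}$. Then $|L_I|<2^{k}$, and $L_I=0$ exactly when $x$ and $y$ agree on $I$. If $M\ge2^k$, the forms $Ma_I\pm L_I$ and $Ma\pm L_I$ have nonnegative coefficients, so they are legal drives.

## 3 Similarity Testing Networks

### 3.1 The Race Network

**Theorem 6 (Race Network).** For $2\le\ell\le n$ and $\epsilon\in[1/n,1)$, there is an SNN with $\ell$ auxiliary neurons, only one of them inhibitory, that solves $\epsilon$-similarity testing w.h.p. in $t$ rounds, where
$$\log\log t\le\frac{(1-\epsilon)n}{\ell-1}+O(\log n).$$

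*Proof.* Patterns at distance at least $\epsilon n$ differ among the first $n'=n-\lceil\epsilon n\rceil+1$ coordinates. Split these coordinates into $\ell-1$ blocks of size at most $m=\lceil n'/(\ell-1)\rceil$. Let $L_1,\dots,L_{\ell-1}$ be the forms of the blocks, and put $L_\ell=-\sum_{i<\ell}L_i$. On an equal pair, all the $L_i$ vanish. On a far pair, they are integers that sum to zero and do not all vanish, so some $L_i\ge1$.

*Construction.* Let $M=2^m$, $\Gamma=4nM$ and $K=2\ln((\ell+2)n^c)$. Set
$$t=1+\lceil Ke^{K\Gamma}\rceil,\qquad \Lambda=K(\Gamma+1)+\ln t,$$
$$\beta=K(Ma-\Gamma),\qquad \alpha_i=\beta+K(L_i-\tfrac12)\quad(1\le i\le\ell).$$
Each form $Ma+L_i$ has coefficients in $[0,2M]$. Hence $-K(\Gamma+\frac12)\le\alpha_i\le0$, and also $-K\Gamma\le\beta\le0$.

The network has an inhibitor $u_0$ with potential $\beta$, and excitatory neurons $u_1,\dots,u_{\ell-1}$ with potentials $\alpha_1,\dots,\alpha_{\ell-1}$. The output has potential
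$$\alpha_\ell+\Lambda\Big(z+\sum_{i=1}^{\ell-1}u_i-(\ell+1)u_0\Big).$$
All input weights and all biases are nonnegative.

*Analysis.* Consider the following idealized rule for $z$ in the next round:

- If $u_0$ fires, $z$ is silent.
- Otherwise, if $z$ or some $u_i$ with $i\ge1$ fires, $z$ fires.
- Otherwise, $z$ fires with probability $\sigma(\alpha_\ell)$.

By the choice of $\Lambda$, the network can be coupled to follow this rule for $t$ rounds, except with probability $e^{-K/2}$.

Let $p^-=\sigma(\beta)$ and $p^+=1-\prod_{i=1}^{\ell}(1-\sigma(\alpha_i))$. Let $\pi_\tau$ be the probability that $z$ fires in round $\tau$ under the idealized rule. The auxiliary neurons have incoming edges only from the inputs, so in each round $\tau\ge1$ their spikes are independent of the status of $z$ in that round. Therefore
$$\pi_{\tau+1}=(1-p^-)\big(\pi_\tau+(1-\pi_\tau)p^+\big).$$
This affine map has slope in $[0,1-p^-]$, and $p^-\ge e^{-K\Gamma}/2$. Its fixed point $\pi$ thus satisfies $|\pi_t-\pi|\le e^{-K/2}$. Moreover,
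$$\frac{\pi}{1-\pi}=\frac{p^+(1-p^-)}{p^-}=p^+e^{-\beta}.$$

On an equal pair, $p^+\le\ell e^{\beta-K/2}$, so $\pi\le\ell e^{-K/2}$. On a far pair, $p^+\ge e^{\beta+K/2}/2$, so $1-\pi\le2e^{-K/2}$. In both cases the total error is at most $(\ell+2)e^{-K/2}=n^{-c}$. Finally, $\log t=O(Kn2^m)$, which gives the time bound. ∎

### 3.2 The Shift Register Network

**Theorem 7 (Shift Register Network).** For large $n$, there is a sign network with at most $\ell^*+13$ auxiliary neurons that tests exact equality w.h.p. in $O(n\log n)$ rounds. By Observation 5, there is also such an SNN.

The network repeats a cycle of three phases. It *loads* a shift register with random bits. It then *tests* the input, overwriting the register with the results. Finally, it *flushes* the results past the output neuron.

**Parameters.** Let $B=\lceil\ell^*/2\rceil+2$, $m=\lceil n/B\rceil$ and $M=2^m$. For large $n$ we have $B\ge\frac14\log n$, and so
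$$2m+2\le\frac{16n}{\log n}\le4^B\le\frac{64n}{\log n}.\tag{1}$$
Split the coordinates into $B$ blocks of size at most $m$. Write $L_i$ and $a_i$ for the two forms of block $i$.

The register consists of excitatory pairs $(p_i,q_i)$ for $0\le i\le B$. We call $p_0,q_0$ the *coins* and the other $2B$ neurons the *cells*. For $1\le i\le B$, let $R_i\in\{0,\dots,4^B-1\}$ be the number whose binary digits, in some fixed order, are the $2B$ register neurons other than $p_{i-1},q_{i-1}$. Define
$$W_i=L_i+M(a_i+R_i-2m).$$
This is an integer affine form with nonnegative coefficients. Fix an integer $\Lambda$ larger than every possible value of $|W_i|+M$.

**Connections.** We add a trigger neuron $g$ and a flush flag $f$. The potentials are as follows.

| Neuron | Potential |
|---|---|
| $p_0$ and $q_0$ | $-g-f$ |
| $p_i$ for $i\ge1$ | $W_i-\frac12+\Lambda(2p_{i-1}-1-g)$ |
| $q_i$ for $i\ge1$ | $W_i-M+\frac12+\Lambda(2q_{i-1}-1+g)$ |
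| $g$ | $p_B-g-f-\frac12$ |
| $f$ | $(2B+1)g+2Bf+\sum_{i=1}^B(p_i+q_i)-2B-\frac12$ |
| $z$ | $3z+f+p_B-q_B-\frac32$ |

Only $g$, $f$ and $q_B$ occur with negative coefficients. We make these three neurons excitatory and give each an inhibitory twin with the same potential, which supplies the negative terms. Their potentials are never zero, so twins always agree. All biases are nonnegative, all potentials are multiples of $1/2$, and there are $2B+7\le\ell^*+13$ auxiliary neurons.

When $g$ is silent, each pair of cells copies the preceding pair. When $g$ fires, $p_i$ is set to $1$ exactly if $p_{i-1}=1$ and $W_i\ge1$. Likewise, $q_i$ is set to $0$ exactly if $q_{i-1}=0$ and $W_i\le M-1$. So pair $i$ is set to $(1,0)$ exactly if
$$(p_{i-1},q_{i-1})=(1,0)\quad\text{and}\quad1\le W_i\le M-1.\tag{2}$$

Call a round *quiet* if no auxiliary neuron fires in it. Round $0$ is quiet. The timing of a cycle is verified in Appendix A, which proves the following.

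**Lemma 8 (One Cycle).** After a quiet round, the network completes a cycle and reaches another quiet round within $J+2B+3$ rounds, where $J$ is geometric with mean $2$. The trigger $g$ fires exactly once in the cycle. In that round, the $2B+2$ register bits are uniform and independent of earlier cycles. If $z$ is silent at the start of the cycle, it is firing at the end if and only if (2) holds for some $i$ in the trigger round. Once $z$ fires, it fires forever.

*Proof of Theorem 7.* If $x=y$, every $W_i$ is a multiple of $M$. Then (2) never holds, and $z$ never fires.

Otherwise, some $L_i\ne0$. If $L_i>0$, the value $R_i=2m-a_i$ gives $W_i=L_i$. If $L_i<0$, the value $R_i=2m-a_i+1$ gives $W_i=M+L_i$. In either case $1\le W_i\le M-1$. The required value of $R_i$ lies in $[0,2m+1]$, so it is available by (1).

Since $R_i$ does not involve $p_{i-1}$ or $q_{i-1}$, some setting of the register satisfies (2). Each cycle therefore succeeds with probability at least $4^{-B-1}=\Omega(\log n/n)$. With high probability, one of the first $O(n)$ cycles succeeds and each of these cycles lasts $O(\log n)$ rounds. ∎

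## 4 Lower Bound for Similarity Testing in Spiking Networks

**Theorem 9.** Let $\epsilon\in(0,1)$. If an SNN with $N$ non-input neurons solves $\epsilon$-similarity testing in $t$ rounds, then
$$\ln(12Nt)\ \ge\ n^{-2}\cdot2^{(1-\epsilon)n/N\,-\,16\cdot2^N}.$$

### 4.1 High Level Approach and Intuition

**Reduction to Two Nearby Markov Chains.** The network sees its input only through $N$ drives. The pigeonhole principle gives an equal pair and a far pair whose drives are very close, relative to the weights. This is not yet enough, because the weights may be huge and a potential may change sign between the two inputs.

To prevent this, we first reserve a few heavy coordinates for each neuron. Whenever one of its potentials is too close to zero, we switch on one of its reserved coordinates in both patterns. Since the inputs are excitatory, later repairs never undo this one. So $N2^N$ reserved coordinates suffice, and the threshold $\ell^*$ is where this number reaches order $n$.

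**Lower Bound for Distinguishing the Chains.** Within $t$ rounds, potentials of magnitude much larger than $\ln t$ act deterministically. Smaller potentials agree on the two inputs up to a tiny additive error. This gives two Markov chains whose transition probabilities have ratios close to $1$. A union bound over the rounds would now lose a factor of $t$ and yield only a singly exponential bound. We use an estimate that does not depend on $t$.

### 4.2 Reduction to Two Nearby Markov Chains

Identify a pattern with its set of firing coordinates. Let $\omega_v(j)=w(x_j,v)+w(y_j,v)$. This is the increase in the drive of $v$ when coordinate $j$ is switched on in both patterns. The next proof uses the pigeonhole form of partial coloring [Bec81].

**Lemma 10 (Twin Inputs).** Let $h,r$ be positive integers with $N(h+r)\le(1-\epsilon)n$, and put $\eta=n^22^{-r}$. There are numbers $\mu_v\ge0$ and pairwise disjoint subsets $U$, $U'$ and $H_v$ $(v\in V)$ of $[n]$ such that:

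1. $|H_v|=h$, and $\omega_v(j)\ge\mu_v$ for all $j\in H_v$;
2. $|U|+|U'|\ge\epsilon n$;
3. $|\theta_v(U,U')-\theta_v(U,U)|\le\eta\mu_v$ for all $v$.

*Proof.* Process the neurons in any order. Let $H_v$ consist of the $h$ coordinates with largest $\omega_v$ among those not yet reserved, and let $\mu_v=\min_{j\in H_v}\omega_v(j)$. Let $I$ be the set of coordinates left at the end. Then $0\le w(y_j,v)\le\mu_v$ for all $j\in I$ and all $v$.

Suppose that $|I|>Nr$. For each $A\subseteq I$, the number $\sum_{j\in A}w(y_j,v)$ lies in $[0,n\mu_v]$. Cut this range into $2^r$ equal intervals for each $v$. This sorts the subsets of $I$ into at most $2^{Nr}$ classes, so two distinct subsets share a class. Deleting their intersection gives disjoint sets $A,A'\subseteq I$, not both empty, with
$$\Big|\sum_{j\in A}w(y_j,v)-\sum_{j\in A'}w(y_j,v)\Big|\le n2^{-r}\mu_v\quad\text{for all }v.$$

Starting from $U=U'=\emptyset$, move $A$ from $I$ to $U$ and move $A'$ from $I$ to $U'$. Repeat until $|I|\le Nr$. There are at most $n$ repetitions, which gives (3). At the end $|U|+|U'|\ge n-Nh-Nr\ge\epsilon n$. ∎

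For $G\subseteq\bigcup_vH_v$, define the inputs
$$E_G=(U\cup G,\ U\cup G),\qquad F_G=(U\cup G,\ U'\cup G).$$
Then $E_G$ is an equal pair and $F_G$ is a far pair. By linearity,
$$|\theta_v(F_G)-\theta_v(E_G)|\le\eta\mu_v\quad\text{for all }v\text{ and }G.\tag{3}$$

**Lemma 11 (All Potentials Nearly Agree).** If $h=2^N$ in Lemma 10, there is a set $G$ such that, for every neuron $v$ and every state $s$,
$$|\mathrm{pot}_v(s;F_G)-\mathrm{pot}_v(s;E_G)|\le2\eta\,|\mathrm{pot}_v(s;E_G)|.$$

*Proof.* Start with $G=\emptyset$. While some pair $(v,s)$ has $|\mathrm{pot}_v(s;E_G)|<\mu_v/2$, add an unused element of $H_v$ to $G$. This raises that potential by at least $\mu_v$, taking it above $\mu_v/2$.

Enlarging $G$ never lowers a potential, so each pair $(v,s)$ is treated at most once. There are $2^N$ states, so an unused element of $H_v$ is always available. When the process ends, $\mu_v\le2|\mathrm{pot}_v(s;E_G)|$ for all $v$ and $s$. Now apply inequality (3). ∎

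### 4.3 Lower Bound for Distinguishing the Chains

The following crude estimate is enough for our purposes. It is proved in Appendix B.

**Lemma 12 (Nearby Chains).** Let $P,Q$ be stochastic matrices on $S$ states with positive entries. Suppose that $e^{-\rho}\le Q(s,s')/P(s,s')\le e^\rho$ for all $s,s'$. Then for every state $s$, every set of states $A$ and every $t\ge1$,
$$\big(P^t(s,A)-Q^t(s,A)\big)^2\le176\,S^4\,16^S\rho.$$

*Proof of Theorem 9.* Put
$$S=2^N,\qquad r=\lfloor(1-\epsilon)n/N\rfloor-S,\qquad\eta=n^22^{-r},\qquad R=\ln(12Nt).$$
If $\eta>1/4$, the right side of the theorem is less than $2^{3-15S}$, and there is nothing to prove. Otherwise $r\ge1$, and we take $E_G$ and $F_G$ from Lemma 11.

Modify the dynamics by clipping each potential to $[-R,R]$ before applying $\sigma$. This changes each firing probability by at most $e^{-R}$. By coupling, it changes the probability that $z$ fires in round $t$ by at most $Nte^{-R}=1/12$.

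Let $P$ and $Q$ be the transition matrices of the clipped dynamics on $E_G$ and $F_G$, and let $A$ be the set of states in which $z$ fires. Since the network is correct,
$$Q^t(0,A)-P^t(0,A)\ge\tfrac13-\tfrac2{12}=\tfrac16.$$

Fix $v$ and $s$. If $|\mathrm{pot}_v(s;E_G)|\ge2R$, then Lemma 11 and $\eta\le1/4$ show that both potentials are clipped to the same endpoint. Otherwise they differ by at most $4\eta R$, and clipping does not increase the difference.

Each transition probability is a product of $N$ factors $\sigma(\pm\alpha)$, where $\alpha$ is a clipped potential. Since $\ln\sigma$ is $1$-Lipschitz, Lemma 12 applies with $\rho=4N\eta R$. It gives
$$R\ \ge\ \frac{2^r}{36\cdot176\cdot4\cdot NS^416^S\,n^2}\ \ge\ n^{-2}\cdot2^{(1-\epsilon)n/N-16-5S-5N}.$$
Finally, $16+5S+5N\le16S$, because $S\ge2$ and $N\le S/2$. ∎

*Proof of Theorem 2.* Part 1 is Theorem 7. The upper bounds in parts 2 and 3 follow from Theorem 6.

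For the lower bounds, we may pad a network with isolated neurons so that $N=\ell+1$. If $\ell\le\ell^*-C_\epsilon$, then $N\le\log n$ and
$$16\cdot2^N\le\frac{(1-\epsilon)n}{2\log n}\le\frac{(1-\epsilon)n}{2N}.\tag{4}$$
Theorem 9 then gives $\log\log t\ge(1-\epsilon)n/(2N)-O(\log n)=\Omega(n/\ell)$.

Under the hypotheses of part 3, we have $2^N=o(n/\ell)$ and $N=(1+o(1))\ell$. The bounds of Theorems 6 and 9 therefore agree to first order. All of this also applies to $\epsilon=1/n$, for which $C_\epsilon\le7$. ∎

## 5 Applications to Model Separation and Fast Testing

### 5.1 Separation of Network Models

*Proof of Theorem 3.* The two upper bounds are Theorem 7 and the case $\ell=2$, $\epsilon=1/n$ of Theorem 6.

For the lower bound, suppose $\ell\le\ell^*-C_\epsilon$, and take $h=2^N$ and $r=\lfloor(1-\epsilon)n/N\rfloor-2^N$. By (4), $r=\Omega(n/\log n)$, so $2\eta<1$ for large $n$. Lemmas 10 and 11 concern only weights and biases, so they apply to any firing rule. They show that every potential has the same sign on $E_G$ and $F_G$, and that it vanishes on one exactly when it vanishes on the other. A network whose firing rule depends only on these signs has the same distribution of executions on both inputs. ∎

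### 5.2 Fast Similarity Testing

*Proof of Theorem 4.* **Upper bound.** Fix an integer $k\ge2$ and let $d=\lceil\log_k(2n+1)\rceil$. Use inhibitors $c_{i,j}$ for $1\le i\le d$ and $1\le j<k$, and write $D_i=\sum_jc_{i,j}$. Give $c_{i,j}$ the potential
$$a-\sum_{i'<i}k^{d-i'}D_{i'}-jk^{d-i}+\tfrac12.$$
By induction on $i$, from round $i$ onwards $D_i$ is the $i$-th most significant digit of the $d$-digit base-$k$ expansion of $a$.

Add two excitatory comparators with potentials
$$\pm L_{[n]}+2^n\Big(a-\sum_{i=1}^dk^{d-i}D_i\Big)-\tfrac12,$$
and let $z$ compute their OR, using unit weights and bias $1/2$. The expression in parentheses vanishes from round $d$ onwards. Hence, from round $d+2$ onwards, $z$ fires exactly when $x\ne y$.

This deterministic network has $(k-1)d+2$ auxiliary neurons, and Observation 5 turns it into an SNN. Taking $k=2$ gives $d=\lfloor\log n\rfloor+2$ and proves the first statement. For $\ell\ge(\log n)^{1+\delta}$, take $k=\lfloor\ell/(2\log n)\rfloor$. The network then has at most $\ell$ auxiliary neurons, and $\log k=\Omega_\delta(\log\ell)$.

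**Lower bound.** We show that $t\ge\log n/\log(N+1)-O_\epsilon(1)$, which suffices because $t\ge1$. This is trivial when $N>\sqrt n$. Otherwise, apply Lemma 10 with $h=r=\lfloor(1-\epsilon)n/(2N)\rfloor$, so that $\eta\le1$ for large $n$.

For $0\le j\le h$, let $G_j$ contain the first $j$ elements of every $H_v$. Define the input $Z_j$ to be $E_{G_j}$ for even $j$ and $F_{G_j}$ for odd $j$. By inequality (3),
$$\theta_v(Z_{j+1})-\theta_v(Z_j)\ge\mu_v-\eta\mu_v\ge0\quad\text{for all }v.$$
So the inputs alternate between equal and far, while every drive is nondecreasing.

As in [LMP17], we sample the noise in advance. For each neuron $v$ and round $\tau$, draw an independent uniform $\xi_{v,\tau}\in[0,1]$, and let $v$ fire in that round when $\xi_{v,\tau}\le\sigma(\mathrm{pot}_v)$. Use the same draws for every $Z_j$.

For fixed draws, we claim that $\{0,\dots,h\}$ splits into at most $(N+1)^\tau$ intervals on each of which the state in round $\tau$ is constant. On any such interval, the next firing status of each neuron is monotone in $j$. The interval therefore splits into at most $N+1$ pieces in the next round, and the claim follows by induction.

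Thus the output in round $t$ changes fewer than $(N+1)^t$ times along the sequence. By correctness, it changes between $Z_j$ and $Z_{j+1}$ with probability at least $1/3$. Hence $(N+1)^t\ge h/3$, and so $(N+1)^{t+1}=\Omega_\epsilon(n)$. ∎

The weights in the upper bound can be reduced by using one pair of comparators for each block of coordinates. With blocks of size $\lceil\sqrt n\rceil$ and $k=\lceil\sqrt{2n+1}\rceil$, exact equality takes four rounds and $O(\sqrt n)$ neurons. The weights are then $2^{O(\sqrt n)}$, as in the neuro-RAM.

### 5.3 Open Questions

We have not determined the optimal time between $\ell^*+13$ and $\log n$ neurons. In particular, it may already be polylogarithmic at $\ell^*+O(1)$. For deterministic networks, our bounds place the minimum size between $\ell^*-O(1)$ and $\log n+O(1)$. Finally, we do not know whether an SNN with a single auxiliary neuron can test equality for every $n$.

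## A Missing Details for the Shift Register Network

*Proof of Lemma 8.* The table in Section 3.2 gives the following rules for the next round.

- The coins are independent and fair if $g=f=0$, and are silent otherwise.
- The trigger $g$ fires exactly if $p_B=1$ and $g=f=0$.
- The flag $f$ fires exactly if $g=1$, or if $f=1$ and some cell fires.
- The output $z$ fires exactly if $z=1$, or if $f=1$ and $(p_B,q_B)=(1,0)$.

**Load.** Let $\tau_0$ be a quiet round, and let $\tau_1=\tau_0+J$ be the first later round in which $p_0$ fires. Until $g$ fires, the flag is silent, the coins are fair and the register shifts. Thus $J$ is geometric with mean $2$. The neuron $p_B$ first fires in round $\tau_1+B$, and $g$ first fires in round $\tau_2=\tau_1+B+1$.

In round $\tau_2$, pair $i$ holds the coins tossed in round $\tau_2-i$, for $0\le i\le B$. All these tosses come after the stopping time $\tau_1$. They are therefore uniform and independent of the history up to $\tau_1$.

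**Test.** In round $\tau_2+1$, the flag fires, while the trigger and the coins are silent. Pair $i\ge1$ equals $(1,0)$ exactly if (2) held in round $\tau_2$. The output has not changed so far, because $f$ was silent through round $\tau_2$.

**Flush.** While $f$ fires, the trigger and the coins stay silent, and zeros are shifted into the cells. Let $\tau_3$ be the first round from $\tau_2+1$ onwards in which no cell fires. Then $\tau_3\le\tau_2+B+1$, the flag fires in rounds $\tau_2+1,\dots,\tau_3$, and round $\tau_3+1$ is quiet. This ends the cycle, after at most $J+2B+3$ rounds.

During the flush, pair $B$ holds either a test result or $(0,0)$. Every nonzero test result keeps the flag on until it has reached position $B$. Hence $z$ is switched on exactly if some test result is $(1,0)$. ∎

## B Missing Proofs for the Lower Bound

We use the Markov chain tree theorem (see [LR86]). It states that, in an irreducible chain on $m$ states, the stationary probability of a state $j$ is proportional to a sum over the spanning trees directed towards $j$. Each tree contributes the product of the transition probabilities on its $m-1$ edges.

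*Proof of Lemma 12.* **Step 1: a geometric time.** This step is the standard perturbation argument of [DS90, OC93]. Let $X,Y$ be positive stochastic matrices on $m$ states whose entries agree within a factor $e^{\pm\rho}$. Fix a state $s$ and a number $\gamma\in(0,1)$, and let
$$\pi_X=\sum_{k\ge0}\gamma(1-\gamma)^kX^k(s,\cdot).$$
This is the stationary distribution of the chain that jumps to $s$ with probability $\gamma$ and otherwise follows $X$. Define $\pi_Y$ in the same way.

The two chains with jumps also agree entrywise within $e^{\pm\rho}$. By the tree theorem, $\pi_X$ and $\pi_Y$ agree entrywise within $e^{\pm2m\rho}$. Hence they differ on any event by at most $1-e^{-2m\rho}\le2m\rho$.

**Step 2: the mean square.** Let $\phi_k=P^k(s,A)$, $\psi_k=Q^k(s,A)$ and $\Delta_k=\phi_k-\psi_k$. The numbers $\phi_k^2$, $\phi_k\psi_k$ and $\psi_k^2$ are the probabilities of moving from $(s,s)$ to $A\times A$ in $k$ steps of $P\otimes P$, $P\otimes Q$ and $Q\otimes Q$, respectively. The first and third of these matrices each agree with the second within $e^{\pm\rho}$.

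Write $\Delta_k^2=(\phi_k^2-\phi_k\psi_k)+(\psi_k^2-\phi_k\psi_k)$. Applying Step 1 twice, with $m=S^2$, gives
$$\sum_{k\ge0}\gamma(1-\gamma)^k\Delta_k^2\le4S^2\rho.$$
Take $\gamma=1/(t+1)$, so that $(1-\gamma)^k\ge1/e$ for $k\le t$. Then
$$\sum_{k=0}^t\Delta_k^2\le4e(t+1)S^2\rho\le22\,tS^2\rho.\tag{5}$$

**Step 3: a fixed time.** If $t<2S$, the lemma follows from (5). Otherwise we bound one term of a linear recurrence by its mean square, in the manner used for exponential sums in [CKPS16].

For $1\le d\le\lfloor t/(2S)\rfloor$, let $\lambda^{2S}+\sum_{j=1}^{2S}c_j\lambda^{2S-j}$ be the product of the characteristic polynomials of $P^d$ and $Q^d$. Its roots lie in the closed unit disc, so $\sum_j|c_j|\le4^S$. By the Cayley–Hamilton theorem, $\Delta_t=-\sum_jc_j\Delta_{t-jd}$. The Cauchy–Schwarz inequality gives
$$\Delta_t^2\le16^S\sum_{j=1}^{2S}\Delta_{t-jd}^2.$$
Now sum over $d$. There are at least $t/(4S)$ values of $d$, and for each fixed $j$ the indices $t-jd$ are distinct. By (5),
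$$\frac t{4S}\,\Delta_t^2\le16^S\cdot2S\cdot22\,tS^2\rho,$$
so $\Delta_t^2\le176\,S^4\,16^S\rho$. ∎
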